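\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DT}{\texttt{DT-SG}}
\newcommand{\DC}{\texttt{DC-SG}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries\Large A Golden-Ratio Law for Subgradient Stepsizes\\ under Unknown Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a growth condition, the subgradient method approaches the solution set at the optimal rate, at every iterate, if its stepsizes are given either the optimal value or the growth function. We determine what stepsizes can achieve when they are given neither. Let $N$ be the iteration bound of the Polyak stepsize for distance $\eps$. We construct a stepsize rule that uses no function values and keeps all iterates within distance $4\eps$ after $O(N^{\varphi})$ iterations, where $\varphi=(1+\sqrt5)/2$. We prove a matching $\Omega(N^\varphi)$ lower bound for all deterministic rules, with arbitrary dependence on past function values and subgradients. Randomization does not improve the exponent. For H\"older growth with a known exponent $p>1$ and an unknown condition number $\kappa$, the price is exactly a factor of order $\log\kappa$. For sharp growth, the optimal linear rate is attainable up to a constant factor in the exponent.
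\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
  f^\star=\min_{x\in C} f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and $L$-Lipschitz, $C$ is closed and convex, and the solution set $X^\star$ is nonempty. The projected subgradient method for \eqref{eq:problem} is
\begin{equation}\label{eq:sg}
  x_{k+1}=P_C(x_k-\alpha_kg_k),\qquad g_k\in\partial f(x_k).
\end{equation}
Its iterates can approach $X^\star$ quickly when $f$ satisfies a growth condition
\begin{equation}\label{eq:growth}
  f(x)-f^\star\ge h\bigl(\dist(x,X^\star)\bigr),\qquad\forall x\in C.
\end{equation}
The standard example is H\"older growth, $h(r)=cr^p$, which includes sharp growth ($p=1$) and quadratic growth ($p=2$). A general $h$ also describes objectives that are steep at large distances and flat close to $X^\star$.

Two kinds of stepsizes exploit \eqref{eq:growth} fully. The Polyak stepsize \cite{Polyak} needs $f^\star$ but not $h$. Decaying schedules \cite{Goffin,JM,Wang} need $h$ but not $f^\star$. Wang \cite{Wang} proved that the first is minimax optimal, and that a schedule of the second kind matches it under a mild condition on $h$. Recently, Weraarchakul and Zheng \cite{WZ} introduced the distance-certified method \DC{}, which derives Polyak-type stepsizes from $(p,c)$ without using $L$. The guarantees in \cite{Wang,WZ} are \emph{anytime last-iterate} guarantees: they bound $\dist(x_k,X^\star)$ for every $k$, and no horizon or target accuracy is fixed in advance.

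Often neither $f^\star$ nor $h$ is available. One can estimate $f^\star$ along the way \cite{GK,HK}, and Weraarchakul and Zheng ask whether the growth parameters can be estimated instead. Restart schemes and bundle methods do adapt to unknown growth \cite{RG,WG,JTZ}, but they replace \eqref{eq:sg} by a different algorithm. This leaves a basic question about \eqref{eq:sg} itself. \emph{How close can any stepsize rule come to the Polyak guarantee when it knows neither $f^\star$ nor $h$?}

In this paper, we answer this question up to constant factors. If the Polyak guarantee takes $N$ iterations, then the best possible anytime guarantee takes
\[
  \Theta(N^{\varphi})\ \text{iterations},\qquad \varphi=\frac{1+\sqrt5}{2}\approx1.618 .
\]
The upper bound (Theorem~\ref{thm:upper}) is attained by a displacement-tested subgradient method, \DT{}, whose only parameter is a bound on the initial distance. The lower bound (Theorem~\ref{thm:lower}) covers every deterministic rule for choosing $\alpha_k\ge0$ from the observed history. The exponent persists for randomized rules and for the objective gap (Theorem~\ref{thm:random}). In contrast, a rule that is told the horizon needs only $O(N\log^2 N)$ iterations (Remark~\ref{rem:horizon}).

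The exponent has a simple explanation. Suppose a rule needs $N^b$ iterations. For $m$ iterations, a problem with $N\approx m$ can look exactly like a well-conditioned sharp problem. To keep its promise on the latter, the rule must halve its step about $m^{1/b}$ times. When the hard problem reveals itself, the halvings must be undone, and it takes about $m$ iterations to confirm that each doubling is safe. Hence $m^{1+1/b}\lesssim m^b$, which means $b\ge\varphi$.

We also settle the question within the H\"older classes studied in \cite{JM,WZ}. For known $p>1$, ignorance of $c$ costs exactly a factor of order $\log\kappa$, where $\kappa$ is the condition number (Theorem~\ref{thm:holder}). Thus no procedure for estimating $c$ can preserve the rate of \DC{}. For $p=1$, we give a rule whose last iterate converges linearly at the optimal order without knowing $c$ (Theorem~\ref{thm:sharp}).

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:method} presents and analyzes \DT{}. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:holder} treats H\"older growth and compares the results with earlier work, and Section~\ref{sec:conclusion} concludes.

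\section{Preliminaries}\label{sec:prelim}

We write $d(x)=\dist(x,X^\star)$ and $d_k=d(x_k)$. All norms are Euclidean.

\begin{definition}[Growth functions and instances]
A \emph{growth function} is a continuous $h:[0,\infty)\to[0,\infty)$ such that $h(r)/r$ is nondecreasing on $(0,\infty)$ with values in $(0,L]$. An \emph{instance with growth function $h$} is a problem \eqref{eq:problem} that satisfies \eqref{eq:growth}, together with a point $x_0\in C$ such that $d_0\le R$.
\end{definition}

Every convex, strictly increasing, $L$-Lipschitz $h$ with $h(0)=0$ is a growth function. H\"older growth corresponds to $h(r)=\min\{cr^p,Lr\}$.

\begin{definition}[Stepsize rules]
A \emph{stepsize rule} chooses $\alpha_k\ge0$ in \eqref{eq:sg} as a function of $C$, $L$, $R$, and the history $(x_i,f(x_i),g_i)_{i\le k}$. A randomized rule may also use a random seed. A guarantee for a rule must hold in every dimension and for every selection of subgradients.
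\end{definition}

A \emph{step of length $\eta$} is a step \eqref{eq:sg} with $\alpha_k=\eta/\|g_k\|$, or with $\alpha_k=0$ if $g_k=0$. We set $v=h/L$ and use the benchmark
\begin{equation}\label{eq:N}
  N_h(\eps):=\int_\eps^R\frac{2r}{v(r)^2}\,dr,\qquad 0<\eps\le R/2 .
\end{equation}
Since $v(r)\le r$, we have $N_h(\eps)\ge2\ln(R/\eps)>1$. The next lemma is standard \cite{Polyak,Wang}.

\begin{lemma}[Distance recursion]\label{lem:rec}
A step of length $\eta$ satisfies
\begin{equation}\label{eq:rec}
  \|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-2\eta\,v(d_k)+\eta^2,\qquad\forall x^\star\in X^\star .
\end{equation}
The Polyak stepsize $\alpha_k=(f(x_k)-f^\star)/\|g_k\|^2$ gives $d_k\le\eps$ for all $k\ge N_h(\eps)$.
\end{lemma}

\begin{proof}
Nonexpansiveness of $P_C$ and the subgradient inequality give
\[
\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-2\alpha_k(f(x_k)-f^\star)+\alpha_k^2\|g_k\|^2 .
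\]
Together with \eqref{eq:growth} and $\|g_k\|\le L$, this proves \eqref{eq:rec}. For the Polyak stepsize it gives $d_{k+1}^2\le d_k^2-v(d_k)^2$, so $\int_{d_{k+1}}^{d_k}2r\,v(r)^{-2}dr\ge1$ whenever $d_k>0$. Thus $d_k>\eps$ implies $k<N_h(\eps)$.
\end{proof}

\section{A displacement-tested subgradient method (\DT)}\label{sec:method}

We first describe a test that detects steps that are too short. We then state the method and its guarantee, and finally give the proof.

\subsection{Stepsize design}

Let $\rho$ be the inverse of $v$, and put
\[
  K(\eta):=\bigl(\rho(\eta)/\eta\bigr)^2 .
\]
The function $K$ is nonincreasing and at least $1$. We call a point $x$ \emph{$\eta$-close} if $d(x)\le2\rho(\eta)$. This is the accuracy that steps of length $\eta$ can reach and maintain.

\begin{lemma}[Maintaining and improving accuracy]\label{lem:close}
\begin{enumerate}
\item[(a)] A step of length at most $\theta$ takes a $\theta$-close point to a $\theta$-close point.
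\item[(b)] At least $12K(\eta)$ steps of length $\eta$ take a $2\eta$-close point to an $\eta$-close point.
\end{enumerate}
\end{lemma}

\begin{proof}
For a step of length $\eta$, inequality \eqref{eq:rec} gives
\begin{equation}\label{eq:decrease}
  d_{k+1}^2\le d_k^2-\eta\,v(d_k)\le d_k^2-\eta^2\qquad\text{if }d_k\ge\rho(\eta).
\end{equation}
If $d_k<\rho(\eta)$, it gives $d_{k+1}^2\le\rho(\eta)^2+\eta^2\le2\rho(\eta)^2$. This proves (a). In (b), the initial squared distance is at most $4\rho(2\eta)^2\le16\rho(\eta)^2$. By \eqref{eq:decrease}, it falls by at least $\eta^2$ per step until it is at most $4\rho(\eta)^2$. By (a), it then stays there.
\end{proof}

The procedure $\Test(\eta,\ell)$ takes $\ell$ steps of length $\eta$ from the current point $y_0$ and arrives at $y_\ell$. We say that the test \emph{escapes} if
\[
  \|y_\ell-y_0\|>3\eta\sqrt\ell .
\]
In either case the method continues from $y_\ell$.

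\begin{lemma}[Displacement test]\label{lem:test}
If $\Test(\eta,\ell)$ escapes, then $d(y_0)>\eta\sqrt\ell$. Moreover, let $\theta>0$ satisfy $\ell>36K(\theta)$, and put $\theta'=\max\{\eta,\theta\}$.
\begin{enumerate}
\item[(a)] If the test does not escape, then $y_\ell$ is $\theta'$-close.
\item[(b)] If $y_0$ is $\theta'$-close and the test escapes, then $\eta<\theta/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x^\star$ be the solution nearest to $y_0$. By \eqref{eq:rec}, $\|y_\ell-x^\star\|^2\le d(y_0)^2+\ell\eta^2$. Hence $\|y_\ell-y_0\|\le2d(y_0)+\eta\sqrt\ell$, which proves the first claim.

For (a), suppose that $y_\ell$ is not $\theta'$-close. By Lemma~\ref{lem:close}(a), no point $y_i$ of the test is $\theta'$-close. Thus \eqref{eq:decrease} applies at each $y_i$, and $v(d(y_i))\ge d(y_i)/\sqrt{K(\theta)}$. It follows that $d(y_{i+1})\le d(y_i)-\eta/(2\sqrt{K(\theta)})$. Therefore
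\[
\|y_\ell-y_0\|\ge d(y_0)-d(y_\ell)\ge\frac{\ell\eta}{2\sqrt{K(\theta)}}>3\eta\sqrt\ell,
\]
and the test escapes.

For (b), we have $\eta\sqrt\ell<d(y_0)\le2\theta'\sqrt{K(\theta)}<\theta'\sqrt\ell/3$. So $\eta<\theta'/3$, which forces $\theta'=\theta$.
\end{proof}

\subsection{The method and its guarantee}

\DT{} maintains a \emph{level} $j\ge0$, which stands for the step length $\eta_j:=2^{-j}R$. Each round has two phases. The \emph{climb} doubles the step for as long as a test escapes. The \emph{descent} consists of \emph{trials}. A trial with \emph{stride} $s$ attempts $s$ halvings and keeps them if a test does not escape. Larger strides receive longer tests, because a mistake with a large stride is more expensive to undo.

\begin{algorithm}[ht]
\caption{Displacement-tested subgradient method (\DT)}\label{alg:dt}
\begin{algorithmic}[1]
\Require A point $x_0\in C$ and a bound $R\ge d_0$.
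\State $j\gets0$
\For{$t=0,1,2,\dots$}
  \State $B\gets2^t$
  \While{$j>0$ and $\Test(\eta_j,\lceil B^\varphi\rceil)$ escapes}\Comment{climb}
     \State $j\gets j-1$
  \EndWhile
  \For{$s=B,\,B,\,B/2,\,B/2,\,\dots,\,1,\,1$}\Comment{descent}
     \State $\ell\gets\lceil B^\varphi\sqrt{s/B}\,\rceil$
     \State For $i=1,\dots,s$, take $\lceil \ell/s\rceil$ steps of length $\eta_{j+i}$.
     \State If $\Test(\eta_{j+s},\ell)$ does not escape, accept the trial: $j\gets j+s$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:dt} produces a single trajectory of \eqref{eq:sg}. It never averages, never returns to an earlier point, and never evaluates $f$.

\begin{theorem}[Anytime guarantee]\label{thm:upper}
There is an absolute constant $A_0$ such that, for every growth function $h$, every instance with growth function $h$, and every $0<\eps\le R/2$, the iterates of \DT{} satisfy
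\[
  \dist(x_k,X^\star)\le4\eps\qquad\text{for all }k\ge A_0\,N_h(\eps)^\varphi .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\eps$ and write $N=N_h(\eps)$. Let $J\ge0$ be the smallest index with $\eta_J\le v(2\eps)$, and put
\[
  \theta=\eta_J,\qquad K_i=K(\eta_i),\qquad W=\sum_{i=0}^JK_i .
\]
Since $v(2\eps)\le R$, we have $\theta>v(2\eps)/2\ge v(\eps)$. Hence $\eps\le\rho(\theta)\le2\eps$, and a $\theta$-close point is within $4\eps$ of $X^\star$.

\begin{lemma}[Size of the target level]\label{lem:size}
We have $K_J\le4N$, $J=O(N)$, and $W=O(N\ln(2N))$.
\end{lemma}

\begin{proof}
The ratio $r/v(r)$ is nonincreasing. Restricting \eqref{eq:N} to $[\eps,2\eps]$ therefore shows that
\begin{equation}\label{eq:ratio}
  (r/v(r))^2\le N\qquad\text{for all }r\ge2\eps .
\end{equation}
Thus $K_J\le(4\eps/v(2\eps))^2\le4N$. Next, $2^J=R/\theta\le(R/\eps)\sqrt{K_J}$ and $\ln(R/\eps)\le N/2$, so $J=O(N)$. Finally,
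\[
  K_i-\tfrac14K_{i+1}=\frac{\rho(\eta_i)^2-\rho(\eta_{i+1})^2}{\eta_i^2}\le\int_{\rho(\eta_{i+1})}^{\rho(\eta_i)}\frac{2r}{v(r)^2}\,dr .
\]
Summing over $i<J$ gives $\frac34W\le K_J+N+\int_R^{\rho(R)}2r\,v(r)^{-2}dr$. By \eqref{eq:ratio}, $\rho(R)\le R\sqrt N$ and the last integral is at most $N\ln N$.
\end{proof}

Call a test, or the trial containing it, \emph{reliable} if the test has more than $36K_J$ steps. Call a level $i$ \emph{valid} at a given moment if the current point is $\max\{\eta_i,\theta\}$-close. Every step taken at level $j$ has length at most $\eta_j$. So Lemmas~\ref{lem:close} and~\ref{lem:test} give three facts.
\begin{enumerate}
\item[(V1)] A valid level $i$ remains valid as long as $j\ge i$. In particular, level $0$ is always valid.
\item[(V2)] If a reliable test with step length $\eta_i$ does not escape, then level $i$ is valid at its end.
\item[(V3)] If level $i\le J$ is valid, then a reliable test with step length $\eta_i$ does not escape.
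\end{enumerate}

\begin{lemma}[One descent suffices]\label{lem:descent}
Suppose that a descent starts at a valid level, that $B\ge J$, and that $\ell>36W$ in every trial. Then it ends at a $\theta$-close point with $j\ge J$.
\end{lemma}

\begin{proof}
All trials are reliable, so the current level stays valid by (V1) and (V2). It remains to show that it reaches $J$.

Consider a trial with stride $s$ that starts with $J-j\ge2s-1$. For $1\le i\le s$, at least $s$ terms of $W$ have index at least $j+i$. Since $K_i$ is nondecreasing in $i$, this gives $K_{j+i}\le W/s<\ell/(12s)$. Applying Lemma~\ref{lem:close}(b) $s$ times shows that level $j+s\le J$ is valid when the test begins. By (V3), the trial is accepted.

Consequently, if $J-j\le4s-2$ before the two trials with stride $s$, then $J-j\le2s-2$ after them. Initially $J-j\le B\le4B-2$. By induction, $J-j\le0$ after stride $1$.
\end{proof}

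\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $B_t=2^t$, and let $t_0$ be the first round with $B_t^\varphi>36K_J$. Then $B_{t_0}=\Theta(K_J^{1/\varphi})$. From round $t_0$ on, all tests in the climbs are reliable, so every climb ends at a valid level.

Say that the run has \emph{settled} once a trial in some round $t\ge t_0$ ends at a $\theta$-close point with $j\ge J$. Level $J$ is then valid. By (V1) and (V3), no later climb moves from level $J$ to level $J-1$, and all later iterates are $\theta$-close. It suffices to count the iterations before the run settles.

Let $t_1$ be the first round $t\ge t_0$ with $B_t\ge J$ and $B_t^{\varphi-1/2}>36W$. Since $\varphi-\frac12>1$, Lemma~\ref{lem:size} gives $B_{t_1}=O(N)$. By Lemma~\ref{lem:descent}, the run settles by the end of round $t_1$. We split the preceding iterations into three groups.

\emph{Descents and non-escaping tests in climbs.} A trial takes at most $2\ell+s\le3\ell$ steps, and $\ell$ decreases geometrically with the stride. Each climb has at most one non-escaping test. This group therefore costs $O(B_t^\varphi)$ in round $t$, and $O(N^\varphi)$ in total.

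\emph{Escapes in the climbs of rounds $t\le t_0$.} Each escape lowers the level by one, and round $t$ raises it by less than $4B_t$. So there are at most $4B_{t_0}$ such escapes. They cost $O(B_{t_0}^{1+\varphi})=O(K_J^{1+1/\varphi})$ in total.

\emph{Escapes in later climbs.} Let $t\ge t_0$, and suppose that the run has not settled by the end of round $t$. The reliable trials of round $t$ precede the unreliable ones. Let $j'$ be the level after the last reliable trial. It is valid, so $j'<J$. An unreliable trial has stride $s\le(36K_J)^2B_t^{1-2\varphi}$. Hence round $t$ ends at a level at most
\[
j'+4(36K_J)^2B_t^{1-2\varphi}.
\]
By (V1) and (V3), the climb of round $t+1$ ends with $j\ge j'$. Its escapes therefore cost $O(K_J^2B_t^{1-\varphi})$. The sum over $t\ge t_0$ is $O(K_J^2B_{t_0}^{1-\varphi})=O(K_J^{1+1/\varphi})$.

Since $1+1/\varphi=\varphi$ and $K_J\le4N$, each group costs $O(N^\varphi)$.
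\end{proof}

\begin{remark}[Known horizon]\label{rem:horizon}
Suppose that only the iterate at a given time $T$ matters. Let $B$ be the largest power of two with $6B(1+\log_2B)\le T$. Run one descent from level $0$ with $\ell=B$ in every trial, and then set $\alpha_k=0$. Since $W\ge J$, Lemma~\ref{lem:descent} gives $d_T\le4\eps$ as soon as $B>36W$. Thus $T=O(N\ln^2(2N))$ suffices.
\end{remark}

\section{Matching lower bounds}\label{sec:lower}

We prove two lower bounds. The first has a short proof and identifies the exponent, even for randomized rules. It is stated for the objective gap. Since $f(x)-f^\star\le Ld(x)$, it applies to the distance as well.

\begin{theorem}[The exponent $\varphi$ is necessary]\label{thm:random}
Let $\Gamma\ge1$ and $b\ge1$. Suppose that a randomized stepsize rule has the following property. For every instance with $C=\R^n$ and a convex growth function $h$, and for every $0<\eps\le R/2$, with probability at least $3/4$,
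\[
  f(x_k)-f^\star\le\Gamma L\eps\qquad\text{for all }k\ge\Gamma N_h(\eps)^b .
\]
Then $b\ge\varphi$.
\end{theorem}

The second shows that Theorem~\ref{thm:upper} is tight up to a constant factor among deterministic rules.

\begin{theorem}[The order $N^\varphi$ is necessary]\label{thm:lower}
For every $\Gamma\ge1$ there is $\gamma>0$ such that no deterministic stepsize rule guarantees, for any fixed $k_0$,
\begin{equation}\label{eq:toogood}
  d_k\le\Gamma\eps\qquad\text{for all }0<\eps\le R/2\text{ and }k\ge\max\{k_0,\gamma N_h(\eps)^\varphi\}
\end{equation}
on all instances with $C=\R^n$ and a convex growth function $h$.
\end{theorem}

\subsection{Indistinguishable instances and proof of Theorem~\ref{thm:random}}

In all lower bounds we take $L=2$, $R=1$, and $x_0=0$, so that $N_h(\eps)=\int_\eps^18r\,h(r)^{-2}dr$. Other values of $L$ and $R$ follow by scaling. Points are written $x=(u,z)$ with $u\in\R^{4m}$, and $\max u$ denotes the largest coordinate of $u$. The candidate solution sets are
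\[
  S_\delta:=\{(u,z):\ \max u\le-\delta/\sqrt m,\ z=0\},\qquad0<\delta\le\tfrac12 .
\]
We have $\dist(0,S_\delta)=2\delta\le1$. If $y:=\max u+\delta/\sqrt m\ge0$, then
\begin{equation}\label{eq:distS}
  \|z\|\le\dist(x,S_\delta)\le2\sqrt m\,y+\|z\| .
\end{equation}

We run the rule on one function $F$ that is unbounded below. This is meaningful because a rule is a function of finite histories, which we extend by zero wherever it is undefined. The next lemma shows that the same run also occurs on many genuine instances.

\begin{lemma}[Hiding a solution set]\label{lem:hide}
Let $F$ be convex and $2$-Lipschitz, with $F\le-\delta/\sqrt m$ on $S_\delta\subseteq C$. Let $h$ be a convex growth function. Then
\[
  f(x):=\max\bigl\{F(x),\ h(\dist(x,S_\delta))-\delta/\sqrt m\bigr\}
\]
defines an instance with solution set $S_\delta$ and growth function $h$. If the iterates $x_0,\dots,x_{k-1}$ of a run on $F$ satisfy
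\begin{equation}\label{eq:hide}
  h(\dist(x,S_\delta))\le F(x)+\delta/\sqrt m,
\end{equation}
then $x_0,\dots,x_k$ is the beginning of a run on $f$ with the same seed.
\end{lemma}

\begin{proof}
A convex growth function is increasing and $2$-Lipschitz, so $f$ is convex and $2$-Lipschitz. It equals $-\delta/\sqrt m$ on $S_\delta$ and satisfies \eqref{eq:growth} by construction. At a point satisfying \eqref{eq:hide}, we have $f(x)=F(x)$, and hence $\partial F(x)\subseteq\partial f(x)$ because $f\ge F$. An oracle for $f$ can therefore give the same answers at these points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $m$ be large and $z\in\R$. Run the rule on
\[
  F(u,z)=\max u+|z| .
\]
The oracle returns $(e_i,1)$ if $z\ge0$ and $(e_i,-1)$ otherwise, where $e_i$ is the basis vector of the first maximal coordinate of $u$. Each step lowers one maximal coordinate of $u$ by $\alpha_k$, and $|z_{k+1}-z_k|=\alpha_k$. In particular, $u_k\le0$.

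Let $f_\delta$ be the instance of Lemma~\ref{lem:hide} for
\[
  h_\delta(r)=\max\{r/(2\sqrt m),\ r-2\delta\}.
\]
By \eqref{eq:distS}, condition \eqref{eq:hide} holds whenever $-\delta/\sqrt m\le\max u\le0$. Since $h_\delta(r)\ge r/2$ for $r\ge4\delta$, we have $N_{h_\delta}(4\delta)\le32\ln(1/(4\delta))$.

Put $\lambda=21\Gamma\sqrt m$, and let $M$ be the largest integer with $\Gamma(32\ln(2\lambda^M))^b\le m$. Then $M=\Omega(m^{1/b}/\ln m)$. For $0\le j\le M$, put $\delta_j=\lambda^{j-M}/8$, and let $\tau_j\le\infty$ be the first time at which $\max u_k<-\delta_j/\sqrt m$.

\emph{Each scale takes $3m$ steps.} Up to time $\tau_j$, the run is also a run on $f_{\delta_j}$. Apply the guarantee with $\eps=4\delta_j$. On an event $E_j$ of probability at least $3/4$, the objective gap on $f_{\delta_j}$ is at most $8\Gamma\delta_j$ for all $m\le k\le\tau_j$. This gap is at least $|z_k|-2\delta_j$. Hence, on $E_j$, we have $|z_k|\le10\Gamma\delta_j$ at these times, and
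\[
  \alpha_k\le20\Gamma\delta_j\qquad\text{for }m\le k<\tau_j .
\]
At least $3m$ coordinates of $u$ are still zero at time $m$. Before time $\tau_j$, a coordinate is moved only when it is at least $-\delta_j/\sqrt m$. So on $E_j$, if $j<M$ and $\tau_j<\infty$, these $3m$ coordinates are all at least $-21\Gamma\delta_j=-\delta_{j+1}/\sqrt m$ at time $\tau_j$. Each must be moved again before time $\tau_{j+1}$. Thus $\tau_{j+1}\ge\tau_j+3m$ on $E_j$.

\emph{The rule is late on the largest scale.} By Markov's inequality, with probability at least $1/2$, more than half of $E_0,\dots,E_{M-1}$ occur. In that case $\tau_M>T:=mM$. The run up to time $T$ is then a run on $f_{1/4}$, and its objective gap at time $T$ is at least $1/(8\sqrt m)$. This exceeds $\Gamma L\eps$ for $\eps=1/(20\Gamma\sqrt m)$. The guarantee therefore cannot apply at time $T$, which means
\[
  mM<\Gamma N_{h_{1/4}}(\eps)^b\le\Gamma\bigl(32m\ln(20\Gamma\sqrt m)\bigr)^b .
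\]
Letting $m\to\infty$ gives $1+1/b\le b$, that is, $b\ge\varphi$.
\end{proof}

\subsection{A construction without logarithmic loss}\label{sec:construction}

The preceding proof lets the scale grow by a factor of order $\sqrt m$ every $m$ steps. We now reduce this to a constant factor on average. To do so, we let the steps accumulate in many coordinates of $z$, so that a bound on $\|z\|$ controls their sum.

Fix integers $m,Q\ge1$, put $P=2^Q$ and $T=Pm$, and assume
\begin{equation}\label{eq:mlarge}
  m\ge16P^{3/2}.
\end{equation}
Let $z=(z^1,\dots,z^Q)$ with \emph{layers} $z^q\in\R^T$, and define
\[
  F(u,z)=\max u+\sum_{q=1}^Q\Bigl(a_q\max\{0,\max z^q\}+w_q\|z^q\|\Bigr),\qquad
  a_q=\frac{2^{-q/4}}{2},\quad w_q=\frac{2^{q/2}}{\sqrt m}.
\]
By \eqref{eq:mlarge}, $w_q\le a_q/2$. Since $\sum_qa_q^2<1$, the function $F$ is $2$-Lipschitz. The feasible set $C$ is either the whole space or
\[
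  C_0:=\{(u,z):\ u\le0,\ \|z\|\le1\}.
\]

At time $k<T$, the oracle returns the following subgradient. The $u$-part is $e_i$, where $u_i$ is maximal. The part in layer $q$ is $0$ if $k<2^{-q}T$. This is allowed because $z^q$ is still zero. From time $2^{-q}T$ on, the part in layer $q$ is
\[
  a_qe_i+w_qz^q/\|z^q\|,
\]
where $z_i^q$ is maximal and $0/0=0$. This is also allowed. Indeed, each step makes at most one new coordinate of $z^q$ nonzero, so $\max z^q\ge0$.

\emph{Block $j$} consists of the steps $jm\le k<(j+1)m$. For $1\le j<P$, define $q(j)$ by $2^{-q(j)}P\le j<2^{1-q(j)}P$. The layers in use during block $j$ are those with $q\ge q(j)$.

We need one criterion for \eqref{eq:hide}. Suppose that $-\delta/\sqrt m\le\max u\le0$, that $\|z\|\le Z$, and that the layers with index below $q$ vanish. Then \eqref{eq:hide} holds for every convex growth function with
\begin{equation}\label{eq:criterion}
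  h(4\delta)\le\delta/\sqrt m\qquad\text{and}\qquad h(2Z)\le w_qZ .
\end{equation}
Indeed, \eqref{eq:distS} and the monotonicity of $h(r)/r$ give
\[
  h(\dist(x,S_\delta))\le h(4\sqrt m\,y)+h(2\|z\|)\le y+w_q\|z\|\le F(x)+\delta/\sqrt m .
\]

Given $\Lambda\ge2$, $\nu\ge0$, and $\delta_1>0$, define
\begin{equation}\label{eq:scales}
  Z_j=\Lambda2^{\nu q(j)}\delta_j,\qquad\delta_{j+1}=165\cdot2^{q(j)}Z_j,\qquad1\le j<P .
\end{equation}
Exactly $2^{-q}P$ indices $j$ have $q(j)=q$. Since $\sum_q q2^{-q}\le2$, we obtain
\begin{equation}\label{eq:total}
  \ln(\delta_P/\delta_1)\le HP,\qquad H:=\ln(165\Lambda)+2(1+\nu)\ln2 .
\end{equation}

\begin{proposition}[A safe rule climbs slowly]\label{prop:slow}
Fix a deterministic stepsize rule, and assume \eqref{eq:mlarge} and $\delta_P\le1/4$. Suppose that for each $1\le j<P$ there is a convex growth function $h_j$ such that
\begin{enumerate}
\item[(i)] $h_j$ satisfies \eqref{eq:criterion} with $(\delta,Z,q)=(\delta_j,Z_j,q(j))$;
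\item[(ii)] on every instance with feasible set $C$, solution set $S_{\delta_j}$, and growth function $h_j$, the rule gives $d_k\le Z_j$ for all $k\ge jm$.
\end{enumerate}
Let $2\delta_P\le\delta\le1/2$, and let $h$ be a convex growth function with $h(4\delta)\le\delta/\sqrt m$. Then some instance with feasible set $C$, solution set $S_\delta$, and growth function $h$ has a run with $d_T>\delta/2$.
\end{proposition}

\begin{proof}
Run the rule on $F$. We prove by induction that, for $1\le j\le P$,
\begin{equation}\label{eq:induction}
  \sum_{m\le k<jm}\alpha_k\le\sqrt m\,\delta_j,\qquad\|z_k\|\le\delta_j\quad\text{for }k\le jm .
\end{equation}
The case $j=1$ holds because $z_k=0$ for $k\le m$.

\emph{Step 1: the $u$-part.} Assume \eqref{eq:induction} for some $j$. At least $3m$ coordinates of $u$ vanish at time $m$. By \eqref{eq:induction}, fewer than $m$ of them are below $-\delta_j/\sqrt m$ at time $jm$. Hence
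\begin{equation}\label{eq:shallow}
  \text{more than $2m$ coordinates of $u_{jm}$ are at least $-\delta_j/\sqrt m$.}
\end{equation}
Now let $j<P$. The coordinates of $u$ never increase, and block $j$ moves at most $m$ of them. So $\max u_k\ge-\delta_j/\sqrt m$ for all $k\le(j+1)m$.

\emph{Step 2: the $z$-part.} We claim that $\|z_k\|\le Z_j$ for all $k\le(j+1)m$. This is known for $k\le jm$. Let $jm<k\le(j+1)m$, and assume the claim at all earlier times. By Step~1, (i), and Lemma~\ref{lem:hide}, the points $x_0,\dots,x_k$ begin a run on an instance covered by (ii). Thus $\|z_k\|\le\dist(x_k,S_{\delta_j})\le Z_j$. Since $Z_j<1$ and $u_k\le0$, the projection is inactive in all these steps.

\emph{Step 3: the sum of the stepsizes.} Write $q=q(j)$, $a=a_q$, $w=w_q$, $Z=Z_j$, and $\zeta_k=z_k^q$. For $2^{-q}T\le k<(j+1)m$, we have
\[
  \zeta_{k+1}=\zeta_k-\alpha_k\xi_k,\qquad\xi_k=ae_i+w\zeta_k/\|\zeta_k\|,\qquad\|\xi_k\|\ge a/2 .
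\]
Step~2 therefore gives $\alpha_k\le4Z/a$. Subtracting $\alpha_kw\zeta_k/\|\zeta_k\|$ either multiplies $\zeta_k$ by a number in $[0,1]$ or leaves a vector of norm at most $\alpha_kw$. Subtracting $\alpha_kae_i$ increases no coordinate. Since the layer starts at zero, $\max\zeta_k\le4wZ/a$ throughout. Consequently,
\[
  \langle\xi_k,\zeta_k\rangle=a\max\zeta_k+w\|\zeta_k\|\le5wZ,\qquad
  \|\zeta_{k+1}\|^2\ge\|\zeta_k\|^2-10wZ\alpha_k+\tfrac14a^2\alpha_k^2 .
\]
Let $\Sigma$ be the sum of the stepsizes in block $j$. Summing the last inequality over the block and using Cauchy--Schwarz gives $a^2\Sigma^2/(4m)\le Z^2+10wZ\Sigma$. Hence
\[
  \Sigma\le\frac{2\sqrt m\,Z}{a}+\frac{40mwZ}{a^2}=\bigl(4\cdot2^{q/4}+160\cdot2^q\bigr)\sqrt m\,Z\le164\cdot2^q\sqrt m\,Z .
\]
With Step~2 and \eqref{eq:scales}, this proves \eqref{eq:induction} for $j+1$.

\emph{Step 4: conclusion.} The function $h$ satisfies \eqref{eq:criterion} with $Z=2\delta$ and $q=1$. By \eqref{eq:induction} and \eqref{eq:shallow} for $j=P$, Lemma~\ref{lem:hide} applies up to time $T$. On the resulting instance, \eqref{eq:shallow} gives $d_T\ge\sqrt2\,(\delta-\delta_P)>\delta/2$.
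\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\Lambda=8\Gamma$ and $\nu=0$, and put $D=256\ln(4\Gamma)$. Choose $\gamma>0$ so small that
\begin{equation}\label{eq:gamma}
  2H\gamma D^\varphi<\gamma^{-1/\varphi}/64 .
\end{equation}
Suppose that a rule satisfies \eqref{eq:toogood}. For large $m\ge k_0$, define the power of two $P$ and the number $\delta_1$ by
\[
  \gamma(Dm)^\varphi\le Pm<2\gamma(Dm)^\varphi,\qquad\ln(1/\delta_1)=\tfrac1{64}(m/\gamma)^{1/\varphi}.
\]
Condition \eqref{eq:mlarge} holds for large $m$, because $\frac32(\varphi-1)<1$. Since $\varphi-1=1/\varphi$, inequality \eqref{eq:total} gives
\[
  \ln\delta_P\le m^{1/\varphi}\bigl(2H\gamma D^\varphi-\gamma^{-1/\varphi}/64\bigr).
\]
By \eqref{eq:gamma}, $\delta_P\le1/4$ for large $m$.

For $1\le j<P$ and $q=q(j)$, let
\[
  h_j(r)=\max\Bigl\{\frac r{4\sqrt m},\ \frac{w_q}2(r-4\delta_j),\ r-2Z_j\Bigr\}.
\]
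This is a convex growth function and satisfies hypothesis (i) of Proposition~\ref{prop:slow}. Moreover, $h_j(r)\ge w_qr/4$ for $r\ge8\delta_j$, and $h_j(r)\ge r/2$ for $r\ge4Z_j=32\Gamma\delta_j$. Therefore
\[
  N_{h_j}(8\delta_j)\le\frac{128\ln(4\Gamma)}{w_q^2}+32\ln\frac1{\delta_1}
  \le\max\bigl\{2^{-q}Dm,\ (m/\gamma)^{1/\varphi}\bigr\}.
\]
It follows that $\gamma N_{h_j}(8\delta_j)^\varphi\le\max\{2^{-q}T,m\}\le jm$. So \eqref{eq:toogood} with $\eps=8\delta_j$ gives hypothesis (ii).

Apply Proposition~\ref{prop:slow} on the whole space with $\delta=1/2$ and $h(r)=r/(4\sqrt m)$. It yields a run with $d_T>1/4$. But $\eps=1/(4\Gamma)$ has $N_h(\eps)=Dm/2$, so \eqref{eq:toogood} gives $d_T\le1/4$. This is a contradiction. \qed

\section{Rates under H\"older growth}\label{sec:holder}

We now assume that $f(x)-f^\star\ge c\,d(x)^p$ on $C$, where $p$ is known and $c$ is not. Define the condition number
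\[
  \kappa:=\frac{L}{cR^{p-1}} .
\]
By decreasing $c$, we may assume $\kappa\ge1$. For $p=1$, the benchmark is $N_h(\eps)=2\kappa^2\ln(R/\eps)$. For $p>1$, put $\nu=1/(2(p-1))$. The Polyak stepsize and \DC{} then converge at the rate $d_k=O_p(R(\kappa^2/k)^\nu)$ \cite{Wang,WZ}.

\subsection{Sharp growth}

Consider the following rule. Start with $j=1$. In round $t=0,1,\dots$, put $\ell=2^t$ and do the following.
\begin{enumerate}
\item If $\Test(\eta_j,\ell)$ escapes, set $j\gets1$.
\item For $i=1,\dots,j$, take $\ell/j$ steps of length $\eta_{j+i}$. If $\Test(\eta_{2j},\ell)$ then does not escape, set $j\gets2j$.
\end{enumerate}
At the start of each round, $j$ is a power of two and $j\le\ell$. Thus $\ell/j$ is an integer.

\begin{theorem}[Linear convergence for $p=1$]\label{thm:sharp}
If $p=1$, this rule gives $d_k\le2\kappa R\cdot2^{-k/(432\kappa^2)}$ for all $k\ge0$. In particular, its iteration bound is $O(N_h(\eps))$ whenever $\eps\le R/(2\kappa)$.
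\end{theorem}

\begin{proof}
Here $\rho(\eta)=\kappa\eta$ and $K\equiv\kappa^2$. We use Lemma~\ref{lem:test} with $\theta=\eta$. The point $x_0$ is $\eta_1$-close and no step is longer than $\eta_1$, so all iterates are $\eta_1$-close. This proves the bound for $k\le432\kappa^2$.

Let $t_0$ be the first round with $\ell>36\kappa^2$. After part~1 of that round, the current point is $\eta_j$-close. By Lemmas~\ref{lem:close}(a) and~\ref{lem:test}(a), this remains true for the current $j$ at all later times. By Lemma~\ref{lem:test}(b), $j$ is never reset again. By Lemmas~\ref{lem:close}(b) and~\ref{lem:test}(b), part~2 doubles $j$ whenever $\ell/j\ge12\kappa^2$. So from one round to the next, the ratio $\ell/j$ either stays the same or doubles from a value below $12\kappa^2$. It is at most $72\kappa^2$ in round $t_0$, and hence in all later rounds.

A round has $3\ell$ steps, so an iterate $x_k$ produced in it has $k\le6\ell$. If $k>432\kappa^2$, this round comes after $t_0$. Then $j\ge k/(432\kappa^2)$ and $d_k\le2\kappa R\,2^{-j}$.
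\end{proof}

\subsection{A logarithmic price for $p>1$}

For $p>1$, we ask for the smallest factor $A\ge1$ in a guarantee of the form
\begin{equation}\label{eq:holder}
  d_k\le R\,\bigl(A\kappa^2/k\bigr)^{\nu}.
\end{equation}

\begin{theorem}[Price of an unknown growth constant]\label{thm:holder}
For each $p>1$ there are constants $A_p,\gamma_p>0$ with the following properties.
\begin{enumerate}
\item[(a)] A deterministic rule that uses only $p$ and $R$ satisfies \eqref{eq:holder} with $A=A_p\ln(2\kappa)$, for all $k\ge1$ and all $\kappa\ge1$.
\item[(b)] Let $\bar\kappa\ge1$, $A\ge1$, and $k_0\ge1$. If a deterministic rule satisfies \eqref{eq:holder} for all $k\ge k_0$ on all instances with $1\le\kappa\le\bar\kappa$, then $A\ge\gamma_p\ln\bar\kappa$.
\end{enumerate}
\end{theorem}

In (b), the rule may depend on $\bar\kappa$, and $k_0$ is arbitrary. The loss is therefore not an initial transient.

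\begin{proof}[Proof of (a)]
Put $\beta=p\nu$ and $G=\lceil4^{3+\beta}\rceil$. The rule starts with $\eta=R$. In round $t=0,1,\dots$, it doubles $\eta$ for as long as $\Test(\eta,G2^t)$ escapes, and then replaces $\eta$ by $2^{-\beta}\eta$.

By scaling, let $R=1$, so that $v(r)=\min\{r,r^p/\kappa\}$. Put $\theta_t=\kappa^{2\nu}2^{-\beta t}$ for $t\ge-1$. For $t\ge0$, we have $\rho(\theta_t)=(\kappa^22^{-t})^\nu$ and $K(\theta_t)=2^t$.

We claim that round $t$ starts at a $\theta_{t-1}$-close point with $\eta\le\theta_t$. This is true for $t=0$. Assume it for round $t$. While $\eta\le\theta_t$, Lemma~\ref{lem:close}(a) gives
\begin{equation}\label{eq:round}
  d_k\le2\rho(\theta_{t-1})\le2^{1+\beta}\rho(\theta_t)=2^{1+\beta}\,2^{t/2}\theta_t .
\end{equation}
By the first claim of Lemma~\ref{lem:test}, an escape implies $\eta<2^{1+\beta}\theta_t/\sqrt G\le\theta_t/4$. Thus $\eta\le\theta_t$ throughout the round, and the round terminates. By Lemma~\ref{lem:test}(a), it ends at a $\theta_t$-close point. The claim follows.

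The ratio $\eta/\theta_t$ starts at $\kappa^{-2\nu}$, doubles at each escape, is unchanged between rounds, and never exceeds $1$. So the whole run has at most $2\nu\log_2\kappa$ escapes. An iterate $x_k$ produced in round $t$ therefore has $k\le G2^t(2+2\nu\log_2\kappa)$. Substituting this in $d_k\le2^{1+\beta}(\kappa^22^{-t})^\nu$, which is \eqref{eq:round}, proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
We use Proposition~\ref{prop:slow} with $C=C_0$, $\Lambda=2$, and the present $\nu$. Let $P$ be the least power of two with $(64A/P)^\nu\le1/8$. Then $P=O_p(A)$. For $0<\delta\le1/2$, put
\[
  \kappa(\delta)=8\sqrt m\,(4\delta)^{p-1},\qquad\kappa_0=p2^{p-1}.
\]
Let $h^\delta(r)=2r^p/\kappa(\delta)$ on $[0,2]$, continued by its tangent line for $r>2$. If $\kappa(\delta)\ge\kappa_0$, this is a convex growth function. Every point of $C_0$ is within distance $2$ of $S_\delta$. Hence an instance with feasible set $C_0$, solution set $S_\delta$, and growth function $h^\delta$ has H\"older growth with condition number $\kappa(\delta)$. If $\kappa_0\le\kappa(\delta)\le\bar\kappa$ and $m\ge k_0$, then \eqref{eq:holder} gives, on such an instance,
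\begin{equation}\label{eq:holderconf}
  d_k\le4\delta\,(64Am/k)^\nu\le2^{\nu q}\delta/2\qquad\text{for }k\ge2^{-q}T,\quad0\le q\le Q .
\end{equation}

Define $\delta_1$ by $\kappa(\delta_1)=\kappa_0$. As $m\to\infty$, $P$ stays fixed and $\delta_1\to0$. By \eqref{eq:total}, we can fix $m\ge k_0$ such that \eqref{eq:mlarge} holds and $\delta_P\le1/4$.

Suppose that $\kappa(2\delta_P)\le\bar\kappa$. The functions $h_j=h^{\delta_j}$ satisfy hypothesis (i), because $h_j(4\delta_j)=\delta_j/\sqrt m$ and $h_j(2Z_j)=w_{q(j)}Z_j/2$. They satisfy hypothesis (ii) by \eqref{eq:holderconf}. Proposition~\ref{prop:slow} with $\delta=2\delta_P$ and $h=h^\delta$ then gives $d_T>\delta/2$. This contradicts \eqref{eq:holderconf} for $q=0$. Therefore
\[
  \bar\kappa<\kappa(2\delta_P)\le\kappa_0\bigl(2e^{HP}\bigr)^{p-1},
\]
and so $\ln\bar\kappa=O_p(A)$.
\end{proof}

\begin{remark}[Distance certificates cannot adapt]\label{rem:cert}
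The question in \cite{WZ} also asks for a valid certificate $E_k\ge d_k^2$. In the construction above, $z_k=0$ and $\max u_k=0$ for $k\le m$. So the history up to time $m$ is compatible with every instance built from $h^\delta$ with $\kappa_0\le\kappa(\delta)\le\bar\kappa$, and $d_m^2\ge3\delta^2$ on each of them. Let $\bar\kappa\ge\kappa_0$ and let $m$ be large. Any certificate that is computed from the history and is valid for all $\kappa\le\bar\kappa$ then satisfies
\[
  E_m\ge\tfrac3{16}\bigl(\bar\kappa^2/(64m)\bigr)^{1/(p-1)}
\]
on an instance whose condition number is only $\kappa_0$. This is the order of the guarantee for \DC{} when it is run with the most pessimistic growth constant.
\end{remark}

\subsection{Comparison with the state of the art}

Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering\small
\caption{Iterations after which every iterate is within $O(\eps)$ of $X^\star$, where $N=N_h(\eps)$.}\label{tab:summary}
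\medskip
\begin{tabular}{lccl}
\toprule
Growth & $f^\star$ or $h$ known & Neither known & Result\\
\midrule
General $h$ & $O(N)$ & $\Theta(N^\varphi)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
H\"older, given $p>1$ & $O_p(N)$ & $\Theta_p(N\log(2\kappa))$ & Theorem~\ref{thm:holder}\\
Sharp, $\eps\le R/(2\kappa)$ & $O(N)$ & $O(N)$ & Theorem~\ref{thm:sharp}\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier stepsize rule for unknown $c$ is the doubling scheme of Johnstone and Moulin \cite{JM}. It repeats a descending-stairs schedule with decreasing guesses for $c$. Each pass starts again with long steps, and the guarantee concerns the ends of the passes. Our trials are descending stairs of the same kind. Hazan and Kakade \cite{HK} replace $f^\star$ by a lower bound at a logarithmic cost, using a fixed budget and returning the best point found. The use of the distance travelled to tune stepsizes comes from parameter-free optimization \cite{CH22,DoG}. In particular, Chzhen, Giraud, and Stoltz \cite{CGS} double the stepsize when the displacement exceeds a threshold. These three works adapt to an unknown initial distance and do not exploit growth.

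Outside the iteration \eqref{eq:sg}, parallel restart schemes adapt to H\"older growth with at most logarithmic overhead \cite{RG,WG}. The anytime bundle-level methods of Jiang, Tang, and Zhang \cite{JTZ} attain the optimal order for $p\ge2$ without knowing $c$. Theorem~\ref{thm:holder}(b) shows that no deterministic choice of stepsizes gives the iterates of \eqref{eq:sg} this property.

Among lower bounds, Wang's \cite{Wang} treats one known $h$ and is attained by the Polyak stepsize, so it does not measure the cost of adaptation. Enforcing growth by taking a maximum with a function of the distance appears there, and the function $\max u$ goes back to Nemirovski and Yudin \cite{NY}. Kornowski and Shamir \cite{KS} prove a polylogarithmic anytime loss for the last iterate under predetermined stepsizes, without growth conditions. Carmon and Hinder \cite{CH24} study the price of an unknown distance and Lipschitz constant under stochastic noise. The principle that high accuracy on one problem forces a loss on an indistinguishable one is familiar from adaptive estimation \cite{BL}. To our knowledge, Theorems~\ref{thm:random}, \ref{thm:lower}, and~\ref{thm:holder}(b) are the first lower bounds on the price of unknown growth for history-dependent stepsizes with an exact oracle.

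\section{Conclusion}\label{sec:conclusion}

For anytime last-iterate guarantees, knowing the optimal value or the growth function is worth a polynomial factor to the subgradient method. Without either, the iteration bound $N$ becomes $\Theta(N^\varphi)$. Within a H\"older class with $p>1$, the price falls to $\Theta(\log\kappa)$, and under sharp growth it is a constant at high accuracy. These are worst-case results. We have not optimized the constants or tested the rules numerically. The hard instances have large dimension and solution sets that are not singletons, and the price in fixed dimension or with a unique minimizer remains open.

\end{document}
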